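\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\PPL}{\mathrm{PPL}}
\newcommand{\one}{\mathbf{1}}

\title{How Fast Does an In-Context Learner Collapse?\\ A Statistical Analysis of Repetition under Recursive Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Language models retrained on their own text can become repetitive within a few generations. The statistical model of \citet{seddik} collapses far more slowly, over about as many generations as there are samples, and its authors asked what in-context learning would change. We answer this question for Bayesian in-context learners trained by cross-entropy minimization. Suppose that each generation sees $n$ documents, each of which continues $c$ contexts $\ell$ times. After $m$ generations the perplexity of the generated text is at most about $1+2(\log n)/c+2\ell/m$, for every vocabulary and every original distribution. The speed of collapse is therefore set by one document, and the size of the corpus enters only through its logarithm. The collapsed text copies its own earlier continuations, while its overall token frequencies remain correct. We determine the repetition rate under every schedule for mixing real and synthetic data. In particular, $N$ real documents can support of order $\ell N$ synthetic ones, and accumulating all past data does not prevent collapse. We also find a sharp critical corpus size, exponential in $c$, at which the lifetime of the original model jumps from one generation to exponentially many. Fast collapse persists with Gaussian context embeddings and with limited capacity.
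\end{abstract}

\section{Introduction}

A growing share of the text on which language models are trained was written by earlier models. When this feedback is reproduced in experiments, quality declines after a handful of generations, and a typical symptom is text that repeats itself \citep{shumailov,herel}. The phenomenon is known as \emph{model collapse}.

\citet{seddik} analyzed it in a Softmax model of next-token prediction. Each conditional distribution then follows a Wright--Fisher process and eventually becomes a Dirac mass. This explains why diversity is lost, but it leaves two features of the experiments unexplained. The first is speed. The expected collapse time is at least of the order of the number of samples per context, which has led \citet{schaeffer} to argue that total collapse is too slow to matter. The second is the form of the damage. Their model becomes repetitive within a document only when all of its documents become alike.

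In that model, a prediction cannot adapt to what the document has already shown. \citet{seddik} end by proposing two extensions: in-context learning and high-dimensional Gaussian context embeddings. We carry out the first and then combine it with the second. Following the Bayesian account of in-context learning \citep{xie}, we let each document have its own table of next-token probabilities, called its \emph{task}. The language model is a prior over tasks, and it is trained with the usual cross-entropy loss. We obtain the following results.

\begin{itemize}
\item \textit{Fully Synthetic:} The number of generations needed for collapse is the number of times a context occurs \emph{in one document}. A corpus of $n$ documents can sustain a perplexity of at most about $1+2(\log n)/c$, where $c$ is the number of contexts, and the constant $2$ is optimal.
\item \textit{Partially Synthetic:} With $N$ real and $n$ synthetic documents, the fraction of within-document diversity that survives is $\ell N/(\ell N+n)$, up to a small error. The same formula that gives this fraction shows that sampling from all past generations, or accumulating them, also leads to collapse.
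\item \textit{Critical Corpus Size:} For a source with one task there is a sharp threshold $e^{\Lambda}$, where $\Lambda$ is close to half the number of parameters of a task when $\ell$ is large. Smaller corpora cause permanent damage in one generation. Larger corpora preserve the model for exponentially many.
\end{itemize}

No bias is built into the loop. Sampling is exact, and the learner is an exact minimizer of the training loss over a class that contains the truth.

\paragraph{Related work:}
For discrete distributions, \citet{suresh} showed that the time to forget a token is roughly proportional to its count in the corpus. \citet{riis} studied drift and selection in $n$-gram models, \citet{jangjoo} treated exponential families, and \citet{xu} asked how quickly the sample size must grow to stop the drift. In the neutral dynamics of these works, the time scale is set by the size of the corpus. Faster degradation is known when decoding is biased by truncation or temperature \citep{dohmatob}.

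Real data stabilizes many recursive schemes \citep{bertrand,bakshi}, and so does accumulation \citep{gerstgrasser,dey,barzilai}. The closest negative results on accumulation are those of \citet{kazdan}, for kernel density estimators with a fixed bandwidth, and of \citet{barzilai}, for specially constructed likelihood families. \citet{ott} discusses in-context learning together with model collapse, but analyzes them in separate models.

Statistically, our learner is the nonparametric maximum likelihood estimator of a mixing distribution \citep{kiefer,laird,lindsay}, and we rely on its classical optimality conditions. The bias that drives the collapse is the one found by \citet{neyman}: fitting one parameter per group underestimates the variation within groups. \citet{kiefer} showed that fitting a prior removes this bias as the number of groups tends to infinity. We identify how many groups this takes in our model, and what recursive training does when there are fewer.

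Section~\ref{sec:setup} defines the model and the training scenarios. Section~\ref{sec:main} states the main results, Section~\ref{sec:ext} treats embeddings and limited capacity, and Section~\ref{sec:conc} discusses what remains open. The proofs are in the appendices.

\section{Theoretical Setup}\label{sec:setup}

\subsection{Statistical Language Model with In-Context Learning}

There are $s$ tokens and $c$ contexts. A \emph{task} $\theta=(\theta_1,\dots,\theta_c)$ assigns a distribution $\theta_j$ on $[s]$ to each context $j$. A \emph{document} $Y=(Y_{ja})_{j\in[c],a\in[\ell]}$ contains $\ell\ge2$ continuations of each context, in any fixed order, so its length is $L=c\ell$. Under the task $\theta$, the document has probability
\[
f_\theta(Y)=\prod_{j=1}^c\prod_{a=1}^{\ell}\theta_{j,Y_{ja}} .
\]
One task is thus one model in the sense of \citet{seddik}.

An \emph{in-context learner} is a prior $\pi$ on tasks. It generates documents with law $q_\pi=\int f_\theta\,d\pi(\theta)$. Equivalently, it predicts each token by the posterior mean of $\theta_j$ given the preceding part of the document. Its next-token losses on a document add up to $-\log q_\pi(Y)$. Training on documents $Y^1,\dots,Y^M$ therefore means solving
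\begin{equation}\label{eq:train}
\min_{\pi}\ -\frac1M\sum_{i=1}^M\log q_\pi(Y^i).
\end{equation}
A minimizer with at most $M$ atoms exists \citep{lindsay}. The learner returns any such minimizer.

We write $\hat\theta(Y)$ for the task formed by the empirical frequencies in $Y$. Entropies, divergences and norms of tasks are averaged over contexts:
\[
H(\theta)=\frac1c\sum_jH(\theta_j),\quad \KL(\theta\|\theta')=\frac1c\sum_j\KL(\theta_j\|\theta'_j),\quad \|\theta\|^2=\frac1c\sum_j\|\theta_j\|_2^2 .
\]
Logarithms are natural. With $\hat\theta=\hat\theta(Y)$,
\begin{equation}\label{eq:loglik}
-\log f_\theta(Y)=L\big[H(\hat\theta)+\KL(\hat\theta\|\theta)\big].
\end{equation}

\subsection{Recursive Training}

Real documents are drawn independently from an arbitrary prior $\pi^{(0)}$. For $m\ge1$, the model $\pi^{(m)}$ solves \eqref{eq:train} on $n^{(m)}$ documents, a proportion $a_{mt}$ of which were generated by $\pi^{(t)}$, for $0\le t<m$. Documents may be reused, provided that their selection does not depend on their content. If the proportions are drawn at random, independently of the past, $a_{mt}$ denotes their mean. We single out three scenarios of \citet{seddik} and one of \citet{gerstgrasser}.

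\begin{itemize}
\item \textit{Fully Synthetic:} $n$ documents from $\pi^{(m-1)}$.
\item \textit{Partially Synthetic:} a fixed corpus of $N$ real documents, together with $n$ documents from $\pi^{(m-1)}$ when $m\ge2$.
\item \textit{Randomly Sampled Data:} $n$ documents, each from a uniformly chosen earlier generation.
\item \textit{Accumulated Data:} $n$ documents from each earlier generation, including the real one.
\end{itemize}

Let $\theta^{(m)}$ be a task drawn from $\pi^{(m)}$. We track
\[
S_m=\E\|\theta^{(m)}\|^2,\qquad h_m=\E H(\theta^{(m)}),\qquad \PPL_m=e^{h_m},\qquad p^{(m)}=\int\theta\,d\pi^{(m)}(\theta),
\]
where expectations include the randomness of training. The \emph{repetition rate} $S_m$ is the probability that two continuations of a random context in the same document agree. The table $p^{(m)}$ gives the predictions made before any part of the document is read, and also the token frequencies of a large generated corpus.

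We call $\PPL_m$ the \emph{perplexity}. Since $\pi^{(m)}$ has at most $n^{(m)}$ atoms, the expected entropy per token of a generated document lies between $h_m$ and $h_m+(\log n^{(m)})/L$.

\begin{definition}[In-Context Collapse]
Generation $m$ has $\epsilon$-collapsed in context if $S_m\ge1-\epsilon$.
\end{definition}

Total collapse, as defined by \citet{seddik}, asks the rows of $p^{(m)}$ to become Dirac masses. In-context collapse asks this of each task, and allows different documents to repeat different tokens.

\section{Main Results}\label{sec:main}

Two other learners serve as points of comparison. Suppose that the real data has a single task and that training is fully synthetic. If \eqref{eq:train} is restricted to a single task, Theorem~1 of \citet{seddik} gives
\begin{equation}\label{eq:seddik}
1-S_m=\Big(1-\frac1{n\ell}\Big)^m(1-S_0).
\end{equation}
If instead \eqref{eq:train} is relaxed to all distributions on documents, the minimizer is the empirical distribution. This is unbiased, so the expected repetition rate never changes. The in-context learner lies between these two classes, yet it becomes repetitive far sooner than either.

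\subsection{\textit{Fully Synthetic:} Collapse at the speed of one document}

\begin{theorem}[Control on Perplexity]\label{thm:ppl}
In the Fully Synthetic setting, the following hold for all $s,c,n,m\ge1$, all $\ell\ge2$ and every $\pi^{(0)}$.
\begin{enumerate}
\item The perplexity satisfies
\begin{equation}\label{eq:ppl}
\frac1{S_0+m/\ell}\ \le\ \PPL_m\ \le\ 1+2\ell\big(n^{1/L}-1\big)+\frac{2\ell-1}{m}.
\end{equation}
\item The token frequencies satisfy $\E p^{(m)}=p^{(0)}$ and $\E\|p^{(m)}-p^{(0)}\|^2\le m/n$.
\end{enumerate}
\end{theorem}

When $\log n\ll L$, the middle term of the upper bound is $(2+o(1))(\log n)/c$. The parameters act as follows.

\begin{itemize}
\item \underline{Effect of the number of generations $m$:} The perplexity of a diverse source falls like $\ell/m$ until it reaches order $1+(\log n)/c$. The upper bound involves neither the vocabulary nor the original perplexity.
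\item \underline{Effect of the corpus size $n$:} To sustain a perplexity $P$, each generation needs at least $(1+\frac{P-1}{2\ell})^L$ documents. For $P\ll\ell$ this is about $e^{c(P-1)/2}$.
\item \underline{Effect on corpus statistics:} Token frequencies remain accurate for all $m\ll n$, so monitoring them does not reveal the collapse.
\end{itemize}

For example, take $c=1000$, $\ell=10$ and $n=10^{12}$. Then $\PPL_m\le1.06+19/m$, whereas the time scale in \eqref{eq:seddik} is $10^{13}$ generations. Sustaining a perplexity of $2$ would take more than $10^{211}$ documents. The theorem is also informative for $c=1$, where the model is an autoregressive generator with no externally supplied contexts. The bound is then about $1+2\log n+2L/m$.

The next result describes the collapsed text. Let $Y^\star$ be obtained from a real document by overwriting, in each context, every continuation with the first one.

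\begin{proposition}\label{prop:copy}
In the Fully Synthetic setting, a document generated at generation $m$ can be coupled with $Y^\star$ so that the expected fraction of positions at which they differ is at most
\[
\Big(1-\frac1\ell\Big)^m+m\sqrt{\frac{\log n}{2L}} .
\]
\end{proposition}

For $\ell\ll m\ll\sqrt{L/\log n}$, the text thus continues each context as real text would the first time, and copies that continuation afterwards. This is the pattern produced by an induction head \citep{olsson}. It arises even when the tokens of a real document are independent.

\subsection{\textit{Partially Synthetic:} How much synthetic data real data can support}

Given any schedule, define
\begin{equation}\label{eq:z}
z_0=1,\qquad z_m=\Big(1-\frac1\ell\Big)\sum_{t<m}a_{mt}z_t .
\end{equation}

\begin{theorem}[Repetition under Any Schedule]\label{thm:schedule}
For every schedule, every $\pi^{(0)}$ and every $m\ge1$, with $M=\max_{t\le m}n^{(t)}$,
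\begin{equation}\label{eq:law}
z_m(1-S_0)\ \le\ 1-S_m\ \le\ z_m(1-S_0)+\frac{\log M}{c}.
\end{equation}
Moreover, whatever the corpus sizes,
\begin{equation}\label{eq:ratchet}
S_m\ \ge\ \sum_{t<m}a_{mt}S_t .
\end{equation}
\end{theorem}

The error in \eqref{eq:law} does not build up over generations. In the Fully Synthetic setting $z_m=(1-1/\ell)^m$, so \eqref{eq:law} is \eqref{eq:seddik} for a corpus of one document. Inequality \eqref{eq:ratchet} says that a model is always at least as repetitive as its training data.

\begin{corollary}\label{cor:scenarios}
\leavevmode
\begin{enumerate}
\item In the Partially Synthetic setting, \eqref{eq:law} holds with $M=N+n$, and $z_m$ decreases to
\[
z_\infty=z_1\cdot\frac{\ell N}{\ell N+n},\qquad z_1=1-\frac1\ell .
\]
\item With Randomly Sampled Data, $1-S_m\le m^{-1/\ell}+(\log n)/c$.
\item With Accumulated Data, $1-S_m\le m^{-1/\ell}+\log(nm)/c$. The collapse is permanent:
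\[
1-S_m\le\frac{2+\log n+\ell\log c}{c}\qquad\text{for all } m\ge c^{\ell}.
\]
\end{enumerate}
\end{corollary}

Part 1 gives a maximal amount of synthetic data, which is the quantity \citet{seddik} set out to estimate. Up to the error term in \eqref{eq:law}, later generations keep a fraction $1-\epsilon$ of the diversity $1-S_1$ of the first one if and only if
\[
n\le\frac{\epsilon}{1-\epsilon}\,\ell N .
\]
This limit comes from in-context learning. For a single task, their Theorem~2 gives $S_m\le S_0+3/(2\ell N)$ however large $n$ is.

Parts 2 and 3 concern schedules usually regarded as safe. In both, the chain of models linking a typical document to real data has length about $\log m$. Each link removes a fraction $1/\ell$ of the diversity.

\subsection{\textit{Critical Corpus Size:} When more data starts to help}

We now show that the exponential corpus size required by Theorem~\ref{thm:ppl} is not an artifact of the proof. Let the real data have a single task $p$, and set
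\[
\Lambda=L\,\E_{Y\sim f_p}\KL\big(\hat\theta(Y)\,\|\,p\big).
\]
This is the expected log-likelihood gained by fitting a separate task to one real document.

\begin{theorem}[Sharp Threshold]\label{thm:threshold}
Fix $s,\ell\ge2$ and $p_{\min},\epsilon>0$. There are $\kappa>0$ and $c_0$ with the following property. Let $c\ge c_0$, let all entries of $p$ be at least $p_{\min}$, and consider the Fully Synthetic setting with $\pi^{(0)}=\delta_p$.
\begin{enumerate}
\item If $\log n\le\Lambda-\epsilon c$, then $S_m\ge S_0+p_{\min}\epsilon/\ell$ for every $m\ge1$.
\item If $\log n\ge\Lambda+\epsilon c$, then with probability at least $1-e^{-\kappa c}$,
\[
\|q_{\pi^{(m)}}-f_p\|_1\le e^{-\kappa c}\qquad\text{for all } m\le e^{\kappa c}.
\]
For these $m$, both $S_m-S_0$ and $h_0-h_m$ lie in $[0,6e^{-\kappa c}/p_{\min}]$.
\end{enumerate}
\end{theorem}

For uniform $p$, we have $\Lambda/c\to(s-1)/2$ as $\ell\to\infty$ \citep{miller}. Take $\ell$ large, $\log n$ slightly above $c(s-1)/2$, and then $c$ large. By Theorem~\ref{thm:threshold}, the perplexity stays near $s$ for exponentially many generations. For $m\gg\ell$, the upper bound in \eqref{eq:ppl} is only slightly above $s$. Hence the constant $2$ in $1+2(\log n)/c$ cannot be lowered.

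\section{Gaussian Embeddings and Limited Capacity}\label{sec:ext}

So far a task was an arbitrary table, and the prior could have one atom per document. We now restrict both. Give context $j$ an embedding $e_j\in\mathbb R^d$, and let $\Theta$ be the closure of the set of tasks
\[
\theta_j=\mathrm{Softmax}(W^\top e_j),\qquad W\in\mathbb R^{d\times s}.
\]
The learner solves \eqref{eq:train} over priors on $\Theta$ with at most $K$ atoms. The real prior need not belong to this class.

Let $\Pi$ be the orthogonal projection onto the column space of the $c\times d$ matrix with rows $e_j$. Put
\[
\tau=\min_j\Pi_{jj},\qquad
\rho=\begin{cases}1&\text{if } K\ge n,\\[2pt] \dfrac{K(1-1/K)^{n-1}-1}{n}&\text{if } K<n,\end{cases}
\]
and assume that both are positive.

\begin{theorem}[Collapse of Restricted Models]\label{thm:embed}
In the Fully Synthetic setting, let $\frac{2\log n}{\rho\tau c}\le\eta\le1$ with $\eta>0$. Then
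\[
h_m\le\eta\log\frac{e^2s}{\eta}\qquad\text{for all } m\ge1+\frac{2\ell\log s}{\rho\tau\eta}.
\]
\end{theorem}

For independent standard Gaussian embeddings with $d\le c$, $\Pi$ projects onto a uniformly random subspace of dimension $d$. By \citet[Lemma~2.2]{dasgupta}, $\sP(\Pi_{jj}\le d/(2c))\le e^{-d/11}$. So $\tau\ge d/(2c)$ with probability at least $1-ce^{-d/11}$.

If $K/n$ tends to a constant in $(0,1)$, then $\rho$ is asymptotically $(K/n)e^{-n/K}$, a positive constant. Thus, when capacity grows in proportion to the data and $d\gg\log(nc)$, the entropy falls below any fixed level within $O((L/d)\log s)$ generations. This bound does not depend on $n$.

\section{Discussions \& Conclusion}\label{sec:conc}

Adding in-context learning to the model of \citet{seddik} changes the speed of collapse, its form, and the protection offered by real data. Likelihood training mistakes the sampling noise of a document for a property of its task. The next generation reproduces that property and adds noise of its own. Other documents cannot correct the mistake unless there are exponentially many of them.

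Our results concern an idealized learner, and we have not tested them on transformers. Transformers do behave like Bayesian predictors over their training tasks when those tasks are not too numerous, but they depart from this behavior beyond a diversity threshold \citep{raventos}. Explicit regularization of the prior is not covered and could counteract the effect.

Two mathematical questions remain. First, the time bound in Theorem~\ref{thm:embed} is exponential in $n/K$. We expect the true dependence to be linear but have not proved this. Second, when $c>1$ our contexts are supplied externally and occur equally often. It would be valuable to treat contexts formed from the generated tokens.

\appendix

\section{Technical Lemmas}

Fix a corpus $Y^1,\dots,Y^M$ and write $\hat\theta^i=\hat\theta(Y^i)$. For a fitted prior $\pi=\sum_kw_k\delta_{\theta^k}$ with all $w_k>0$, define the posterior weights
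\[
r_{ik}=\frac{w_kf_{\theta^k}(Y^i)}{q_\pi(Y^i)} .
\]
The first lemma covers the unrestricted learner and the learner of Section~\ref{sec:ext}. In both cases the task set $\Theta$ is compact and contains the uniform task. It is also closed under \emph{tempering}, which raises all entries to a power $t>0$ and renormalizes each row. Part (a) is the fixed-point property of the EM algorithm \citep{dempster,laird}.

\begin{lemma}\label{lem:em}
Let $\pi$ solve \eqref{eq:train} among priors on $\Theta$ with at most $K$ atoms.
\begin{enumerate}
\item[(a)] $w_k=\frac1M\sum_ir_{ik}$, and $\theta^k$ maximizes $\sum_ir_{ik}\log f_\theta(Y^i)$ over $\Theta$.
\item[(b)] If $\vartheta^1,\dots,\vartheta^M\in\Theta$ take at most $K$ distinct values, then
\[
L\int H\,d\pi\le\log M-\frac1M\sum_i\log f_{\vartheta^i}(Y^i).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For any prior $\pi'=\sum_kw'_k\delta_{\theta'^k}$ with the same index set, Jensen's inequality gives
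\[
\sum_i\log q_{\pi'}(Y^i)\ge\sum_{i,k:\,r_{ik}>0}r_{ik}\log\frac{w'_kf_{\theta'^k}(Y^i)}{r_{ik}},
\]
with equality at $\pi'=\pi$. Since $\pi$ maximizes the left side, it maximizes the right side. The right side separates into a function of the weights and one function of each atom, which proves (a).

(b) Let $\bar\theta^k=\sum_ir_{ik}\hat\theta^i/(Mw_k)$. Its support is contained in that of $\theta^k$. By (a), applied to the tempered versions of $\theta^k$, the function
\[
t\mapsto\sum_j\Big[t\sum_y\bar\theta^k_{jy}\log\theta^k_{jy}-\log\sum_y(\theta^k_{jy})^t\Big]
\]
is maximal at $t=1$. Here the sums over $y$ run over the support of $\theta_j^k$. Setting the derivative to zero gives $\sum_{j,y}\bar\theta^k_{jy}\log\theta^k_{jy}=\sum_{j,y}\theta^k_{jy}\log\theta^k_{jy}$. Hence
\begin{equation}\label{eq:calib}
L\int H\,d\pi=-\frac1M\sum_{i,k}r_{ik}\log f_{\theta^k}(Y^i).
\end{equation}
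Next,
\[
\sum_kr_{ik}\log f_{\theta^k}(Y^i)-\log q_\pi(Y^i)=\sum_kr_{ik}\log\frac{r_{ik}}{w_k}\ge0 .
\]
So \eqref{eq:calib} is at most the training loss of $\pi$. This is at most the loss of the admissible prior $\pi'=\frac1M\sum_i\delta_{\vartheta^i}$, which satisfies $q_{\pi'}(Y^i)\ge f_{\vartheta^i}(Y^i)/M$.
\end{proof}

In the next lemma the corpus is fixed, and $(I,J)$ is a random pair with $\sP(I=i,J=k)=r_{ik}/M$. Thus $I$ is uniform and, by Lemma~\ref{lem:em}(a), $\theta^J$ has law $\pi$. Let $\mathrm{rep}(Y)$ be the fraction of triples $(j,a,a')$ with $a\ne a'$ for which $Y_{ja}=Y_{ja'}$. Note that $\E_{Y\sim f_\theta}\mathrm{rep}(Y)=\|\theta\|^2$. Part (c) is the gradient condition of \citet{lindsay}.

\begin{lemma}\label{lem:full}
Let $\pi$ be the output of the unrestricted learner. Then:
\begin{enumerate}
\item[(a)] $\theta^J=\E[\hat\theta^I\mid J]$.
\item[(b)] $\E\|\hat\theta^I-\theta^J\|^2\le\E\,\KL(\hat\theta^I\|\theta^J)=\E H(\theta^J)-\E H(\hat\theta^I)\le(\log M)/L$.
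\item[(c)] $\frac1M\sum_iq_{\pi'}(Y^i)/q_\pi(Y^i)\le1$ for every prior $\pi'$.
\item[(d)] $\int\|\theta\|^2d\pi\ge\frac1M\sum_i\mathrm{rep}(Y^i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Over all tasks, the maximizer in Lemma~\ref{lem:em}(a) is unique and equals $\bar\theta^k$.

(b) The equality follows from \eqref{eq:loglik} and \eqref{eq:calib}. The last inequality is Lemma~\ref{lem:em}(b) with $K=M$ and $\vartheta^i=\hat\theta^i$. For the first inequality, the difference $v$ of two distributions satisfies $\|v\|_2^2\le\|v\|_\infty\|v\|_1\le\|v\|_1^2/2$. By Pinsker's inequality, this is at most their KL divergence.

(c) The loss of $(1-t)\pi+t\pi'$ has a nonnegative right derivative at $t=0$.

(d) Fix a context $j$ and a token $y$, and let $N_{jy}(Y)$ be the number of $a$ with $Y_{ja}=y$. For $t>-1$,
\[
f_\theta(Y)(1+t)^{N_{jy}(Y)}=(1+t\theta_{jy})^\ell f_{\theta'}(Y),
\]
where $\theta'$ is obtained by multiplying $\theta_{jy}$ by $1+t$ and renormalizing row $j$. Therefore $q_\pi(Y)(1+t)^{N_{jy}(Y)}$ equals $\int(1+t\theta_{jy})^\ell d\pi$ times a mixture $q_{\pi'}(Y)$. By (c),
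\[
\frac1M\sum_i(1+t)^{N_{jy}(Y^i)}\le\int(1+t\theta_{jy})^\ell\,d\pi .
\]
The two sides agree at $t=0$, so their second derivatives at $0$ are ordered in the same way:
\[
\frac1M\sum_iN_{jy}(Y^i)\big(N_{jy}(Y^i)-1\big)\le\ell(\ell-1)\int\theta_{jy}^2\,d\pi .
\]
Sum over $j$ and $y$ and divide by $c\ell(\ell-1)$.
\end{proof}

The third lemma bounds from below the entropy lost in sampling. It has the same leading term as the asymptotic formula of \citet{miller} and holds for every sample size and vocabulary. \citet{paninski} gives a bound in the opposite direction.

\begin{lemma}\label{lem:entropy}
Let $\hat\mu$ be the empirical distribution of $\ell$ independent samples from a distribution $\mu$ on $[s]$, and let $b=1/(2\ell)$. Then
\[
\E H(\hat\mu)\le-\sum_y\mu_y\log\big((1-b)\mu_y+b\big).
\]
\end{lemma}

\begin{proof}
Fix $y$ with $\mu_y>0$. Put $u=1-\mu_y$ and $Z=1+\mathrm{Bin}(\ell-1,\mu_y)$. Size biasing the binomial law gives
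\[
\E[-\hat\mu_y\log\hat\mu_y]=\mu_y\,\E\log(\ell/Z).
\]
By the convexity of $1/x$, we have $\log\frac{k+1}k\le\frac12\big(\frac1k+\frac1{k+1}\big)$. Summing from $k=Z$ to $\ell-1$,
\[
\log\frac\ell Z\le\sum_{k=Z}^{\ell-1}\frac1k-\frac12\Big(\frac1Z-\frac1\ell\Big).
\]
Since $\E x^{Z-1}=(u+\mu_yx)^{\ell-1}$, the substitution $v=u+\mu_yx$ gives
\begin{align*}
\E\sum_{k=1}^{Z-1}\frac1k&=\int_0^1\frac{1-\E x^{Z-1}}{1-x}\,dx=\int_u^1\frac{1-v^{\ell-1}}{1-v}\,dv=\sum_{k=1}^{\ell-1}\frac{1-u^k}k,\\
\E\frac1Z&=\int_0^1\E x^{Z-1}dx=\frac{1-u^\ell}{\ell(1-u)}=\frac1\ell\sum_{k=0}^{\ell-1}u^k .
\end{align*}
Using $1-kb\le(1-b)^k$, we conclude that
\[
\E\log\frac\ell Z\le\sum_{k=1}^{\ell-1}\frac{u^k}k(1-kb)\le\sum_{k\ge1}\frac{(u(1-b))^k}k=-\log\big((1-b)\mu_y+b\big).\qedhere
\]
\end{proof}

\section{Proofs}

\subsection{Proofs for General Schedules}

\begin{proof}[Proof of Theorem~\ref{thm:schedule}]
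Put $\gamma=1-1/\ell$. A document $Y\sim f_\theta$ satisfies $\E[1-\|\hat\theta(Y)\|^2]=\gamma(1-\|\theta\|^2)$. Apply Lemma~\ref{lem:full} to the corpus of generation $m$. By part (a),
\[
1-\E\|\theta^J\|^2=1-\E\|\hat\theta^I\|^2+\E\|\hat\theta^I-\theta^J\|^2 .
\]
Averaging over the corpus and using part (b),
\[
1-S_m=\gamma\sum_{t<m}a_{mt}(1-S_t)+\xi_m,\qquad0\le\xi_m\le\frac{\log M}{c\ell}.
\]
The differences $D_m=1-S_m-z_m(1-S_0)$ therefore satisfy $D_0=0$ and $D_m=\gamma\sum_ta_{mt}D_t+\xi_m$. Since $\gamma+1/\ell=1$, induction gives $0\le D_m\le(\log M)/c$. This is \eqref{eq:law}. Averaging Lemma~\ref{lem:full}(d) over the corpus gives \eqref{eq:ratchet}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scenarios}]
For part 1, let $\alpha=n/(N+n)$. Then $z_m=\gamma(1-\alpha+\alpha z_{m-1})$ for all $m\ge1$. Starting from $z_0=1$, this sequence decreases to
\[
\frac{\gamma(1-\alpha)}{1-\gamma\alpha}=\frac{(\ell-1)N}{\ell N+n}.
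\]

In parts 2 and 3, $a_{mt}=1/m$. Hence $mz_m=(m-1+\gamma)z_{m-1}$, and
\[
z_m=\prod_{t=1}^m\Big(1-\frac1{\ell t}\Big)\le m^{-1/\ell}.
\]
Now apply \eqref{eq:law} with $M=n$ and $M=nm$, respectively.

For the last claim, let $\bar G_m=\frac1m\sum_{t<m}(1-S_t)$. By \eqref{eq:ratchet}, $1-S_m\le\bar G_m$, so $\bar G_m$ is nonincreasing. By \eqref{eq:z} and \eqref{eq:law},
\[
\bar G_m\le\frac{z_m}\gamma+\frac{\log(nm)}c\le2m^{-1/\ell}+\frac{\log(nm)}c .
\]
Evaluating this at $m=c^\ell$ finishes the proof.
\end{proof}

\subsection{Proofs for the Fully Synthetic Case}

\begin{proof}[Proof of Theorem~\ref{thm:ppl}]
Let $b=1/(2\ell)$. Draw $\theta^{(m)}$, a uniform context $j$ and a token $y\sim\theta^{(m)}_j$. Put $X=\log\theta^{(m)}_{jy}$, so that $\E X=-h_m$. Lemmas~\ref{lem:full}(b) and~\ref{lem:entropy} give
\[
h_{m+1}\le\frac{\log n}L-\E\log\big((1-b)e^X+b\big)\le\frac{\log n}L-\log\big((1-b)e^{-h_m}+b\big).
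\]
The second step is Jensen's inequality for the convex function $x\mapsto\log((1-b)e^x+b)$.

Set $\nu=n^{1/L}$ and $\beta=(1-b)/\nu<1$. The last display reads $e^{-h_{m+1}}\ge\beta e^{-h_m}+b/\nu$, so
\[
e^{-h_m}\ge\frac b\nu\,(1+\beta+\dots+\beta^{m-1}).
\]
Also,
\[
\frac1{1+\dots+\beta^{m-1}}=1-\beta+\frac{\beta^m}{1+\dots+\beta^{m-1}}\le1-\beta+\frac\beta m .
\]
Therefore
\[
\PPL_m\le\frac{\nu-1+b}b+\frac{1-b}{bm}=1+2\ell(\nu-1)+\frac{2\ell-1}m .
\]

For the lower bound, Jensen's inequality gives $e^{-h_m}\le\E e^X=S_m$. By \eqref{eq:law},
\[
S_m\le1-(1-1/\ell)^m(1-S_0)\le S_0+m/\ell .
\]

Finally, Lemma~\ref{lem:full}(a) gives $p^{(m+1)}=\frac1n\sum_i\hat\theta^i$. Given the past, the $\hat\theta^i$ are independent, have mean $p^{(m)}$, and satisfy $\|\hat\theta^i\|\le1$. Thus $p^{(m)}$ is a martingale whose increments have mean squared norm at most $1/n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:copy}]
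We realize each document drawn from a fitted prior as follows.
\begin{enumerate}
\item Pick a \emph{parent} $I$ uniformly from the training corpus. Then pick $J=k$ with probability $r_{Ik}$.
\item Independently for each position $(j,a)$, pick a uniform slot $a'\in[\ell]$ and propose the token $Y^I_{ja'}$. The proposal has law $\hat\theta^I_j$.
\item Independently for each position, use a maximal coupling to turn the proposal into a token of law $\theta^J_j$. Call the position \emph{altered} if the token changes.
\end{enumerate}
Since $\theta^J\sim\pi$, the document has law $q_\pi$. By Pinsker's and Jensen's inequalities and Lemma~\ref{lem:full}(b), the probability that a position is altered, averaged over $j$, is at most $\sqrt{(\log n)/(2L)}$.

Take a document $Y$ of generation $m$, and follow its parents and slots back through $m$ steps to a real document $Y^0$. Let $Y'_{ja}$ be the token of $Y^0$ reached from position $(j,a)$. Then $Y_{ja}=Y'_{ja}$ unless a position on this path was altered. The path is determined by uniform choices that are independent of all earlier generations. A union bound shows that the expected fraction of positions with $Y_{ja}\ne Y'_{ja}$ is at most $m\sqrt{(\log n)/(2L)}$.

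Define $Y^\star_{ja}=Y'_{j1}$. The paths are independent of the real corpus, and the law of a real document is invariant under separate permutations of the slots of each context. So $Y^\star$ has the required law. For $a\ne1$, the paths from $(j,a)$ and $(j,1)$ fail to merge with probability $(1-1/\ell)^m$. Hence $\sP(Y'_{ja}\ne Y^\star_{ja})\le(1-1/\ell)^m$.
\end{proof}

\subsection{Proof of the Sharp Threshold}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}, part 1]
Since $\E\theta^{(m)}=p$, we have
\[
S_m-S_0=\E\|\theta^{(m)}-p\|^2,\qquad h_0-h_m=\E\,\KL(\theta^{(m)}\|p).
\]
The KL divergence is at most the $\chi^2$ divergence, so
\begin{equation}\label{eq:hS}
0\le h_0-h_m\le(S_m-S_0)/p_{\min}.
\end{equation}
A real document satisfies $\E H(\hat\theta)=h_0-\Lambda/L$. Lemma~\ref{lem:full}(b) then gives $h_0-h_1\ge(\Lambda-\log n)/L\ge\epsilon/\ell$. Thus $S_1\ge S_0+p_{\min}\epsilon/\ell$, and $S_m\ge S_1$ by \eqref{eq:ratchet}.
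\end{proof}

For part 2, the errors of successive generations must add up without amplifying one another. We use the fact that maximizing likelihood over a convex class does not increase the KL divergence from a member of that class, an idea familiar from \citet{csiszar}. The empirical distribution is too sparse for this fact to apply directly, so we first prove a uniform law of large numbers.

In the rest of this subsection, constants depend only on $s,\ell,p_{\min},\epsilon$, and $c$ is sufficiently large. Put
\[
B=e^{\Lambda+\epsilon c/2},\qquad\zeta=e^{-\epsilon c/20}.
\]
For a law $g$ on documents, write $u_g=g/f_p$ and
\[
A_g=\big\{Y:\ f_{\hat\theta(Y)}(Y)\le Bf_p(Y),\ \ u_g(Y)\le1/\zeta\big\}.
\]
Under $f_p$, the variable $\log(f_{\hat\theta(Y)}(Y)/f_p(Y))$ has mean $\Lambda$. It is a sum of $c$ independent terms in $[0,\ell\log(1/p_{\min})]$. By Hoeffding's and Markov's inequalities, there is $\kappa_1>0$ such that
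\begin{equation}\label{eq:typical}
f_p(A_g^{\mathsf c})\le e^{-\kappa_1c}+\zeta\qquad\text{for every } g.
\end{equation}

\begin{lemma}\label{lem:ulln}
Let $\log n\ge\Lambda+\epsilon c$, and let $Y^1,\dots,Y^n$ be independent with any common law $g$. For a mixture $q=q_\pi$, put $\psi_q=\one_{A_g}/\max(u_q,\zeta)$. With probability at least $1-\zeta$,
\[
\sup_q\Big|\frac1n\sum_i\psi_q(Y^i)-\E_g\psi_q\Big|\le\zeta .
\]
\end{lemma}

\begin{proof}
Let $\sigma_i$ be independent uniform signs. For a class $\mathcal F$, put
\[
R(\mathcal F)=\E\sup_{F\in\mathcal F}\Big|\frac1n\sum_i\sigma_iF(Y^i)\Big| .
\]
We use three standard facts \citep{ledoux,blm}.
\begin{itemize}
\item \emph{Symmetrization:} the expected uniform deviation of the empirical means over $\mathcal F$ is at most $2R(\mathcal F)$.
\item \emph{Contraction:} $R(\phi\circ\mathcal F)\le2\,\mathrm{Lip}(\phi)R(\mathcal F)$ if $\phi(0)=0$.
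\item \emph{Bernstein's maximal inequality:} a class of $Q$ functions bounded by $B$, with second moments at most $v$, has $R\le\sqrt{2v\log(2Q)/n}+B\log(2Q)/n$.
\end{itemize}

Write $\psi_q=\one_{A_g}/\zeta+\phi(\one_{A_g}u_q)$, where $\phi(u)=1/\max(u,\zeta)-1/\zeta$. This $\phi$ vanishes at $0$ and is $\zeta^{-2}$-Lipschitz. The functions $\one_{A_g}u_q$ are mixtures of the functions $F_\theta=\one_{A_g}f_\theta/f_p$, and taking mixtures does not change $R$. So the expected supremum in the lemma is at most
\begin{equation}\label{eq:rad}
\frac1{\zeta\sqrt n}+4\zeta^{-2}R(\{F_\theta\}).
\end{equation}

By the definition of $A_g$, we have $0\le F_\theta\le B$ and $\E_gF_\theta^2\le(B/\zeta)\,\E_{f_p}[f_\theta/f_p]=B/\zeta$. If all entries of two tasks differ by at most $\delta$, then $|F_\theta-F_{\theta'}|\le L\delta p_{\min}^{-L}$. Choose $\delta$ so that this bound equals $e^{-\epsilon c}$. The tasks have an entrywise $\delta$-net of size $Q\le\lceil1/\delta\rceil^{cs}$, and $\log(2Q)=O(c^2)$. Since $B/n\le e^{-\epsilon c/2}$,
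\[
R(\{F_\theta\})=O\big(c\,\zeta^{-1/2}e^{-\epsilon c/4}+c^2e^{-\epsilon c/2}+e^{-\epsilon c}\big).
\]
Hence \eqref{eq:rad} is $O(c^2e^{-\epsilon c/8})$, which is at most $\zeta^2$ for large $c$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}, part 2]
Define the truncated divergence
\[
\Phi(q)=-\E_{f_p}\log\max(u_q,\zeta),\qquad\text{so that } \Phi(f_p)=0 .
\]

\emph{Step 1: $\Phi$ controls the distance to $f_p$.} From $-\log v\ge2(1-\sqrt v)$ and $\sqrt{\max(u,\zeta)}\le\sqrt u+\sqrt\zeta$ we get $\Phi(q)\ge\|\sqrt q-\sqrt{f_p}\|_2^2-2\sqrt\zeta$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:phi}
\|q-f_p\|_1\le2\big(\Phi(q)+2\sqrt\zeta\big)^{1/2}.
\end{equation}

\emph{Step 2: a mixture close to $f_p$ is bounded below everywhere.} Let
\[
T(Y)=\frac1c\sum_j\langle\delta_{Y_{j1}}-p_j,\ \delta_{Y_{j2}}-p_j\rangle .
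\]
Then $|T|\le2$ and $\E_{f_\theta}T=\|\theta-p\|^2$. Consequently
\begin{equation}\label{eq:ident}
\int\|\theta-p\|^2d\pi\le2\|q_\pi-f_p\|_1 .
\end{equation}
Suppose that $\|q_\pi-f_p\|_1\le p_{\min}^2/(16cL^2)$. By \eqref{eq:ident} and Markov's inequality, $\pi$ gives mass at least $1/2$ to tasks with $c\|\theta-p\|^2\le p_{\min}^2/(4L^2)$. Every entry of such a task is within $p_{\min}/(2L)$ of the corresponding entry of $p$. Hence $f_\theta\ge(1-\frac1{2L})^Lf_p\ge f_p/2$ for these tasks, and $u_{q_\pi}\ge1/4$ everywhere.

\emph{Step 3: one generation.} Suppose that the current law $g$ satisfies $u_g\ge1/4$, and let $q$ be the next one. Since $\psi_q\le f_p/q$, Lemma~\ref{lem:full}(c) gives $\frac1n\sum_i\psi_q(Y^i)\le1$. Put $V=u_g/\max(u_q,\zeta)$. On the event of Lemma~\ref{lem:ulln},
\[
\E_{f_p}[\one_{A_g}V]=\E_g\psi_q\le1+\zeta .
\]
Because $u_g\ge1/4\ge\zeta$, we have $\Phi(q)-\Phi(g)=\E_{f_p}\log V$. Use $\log V\le V-1$ on $A_g$ and $V\le p_{\min}^{-L}/\zeta$ elsewhere. This gives
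\[
\Phi(q)-\Phi(g)\le\zeta+f_p(A_g^{\mathsf c})\Big(1+\log\frac{p_{\min}^{-L}}\zeta\Big)\le e^{-5\kappa c}.
\]
The last inequality holds for $\kappa=\min(\kappa_1,\epsilon/20)/10$, by \eqref{eq:typical} and because the logarithm is $O(c)$.

\emph{Step 4: induction.} Apply Lemma~\ref{lem:ulln} conditionally at each generation. With probability at least $1-e^{\kappa c}\zeta\ge1-e^{-\kappa c}$, its event occurs at all generations $m\le e^{\kappa c}$. On this event we claim that $\Phi(q_{\pi^{(m)}})\le me^{-5\kappa c}$ for all such $m$.

The claim holds for $m=0$. If it holds for $m$, then \eqref{eq:phi} and $\sqrt\zeta\le e^{-5\kappa c}$ give
\[
\|q_{\pi^{(m)}}-f_p\|_1\le4e^{-2\kappa c}\le e^{-\kappa c}.
\]
Step 2 now applies, and Step 3 gives the claim for $m+1$. This proves the stated bound.

It follows that $\E\|q_{\pi^{(m)}}-f_p\|_1\le3e^{-\kappa c}$. The bounds on $S_m$ and $h_m$ follow from \eqref{eq:ident} and \eqref{eq:hS}.
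\end{proof}

\subsection{Proof for Embeddings and Limited Capacity}

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
Fix $m\ge1$, so that $\pi^{(m)}$ has at most $K$ atoms, all in $\Theta$. Let $\mu^i\sim\pi^{(m)}$ be the task that generated the document $Y^i$ of the next corpus.

\emph{Step 1: the gain from refitting one document.} View $X^i=\hat\theta^i-\mu^i$ as a $c\times s$ matrix, and put $U=2\Pi X^i$. Define a task by $\tilde\mu^i_{jy}\propto\mu^i_{jy}e^{U_{jy}}$. The columns of $U$ lie in the range of $\Pi$, so this tilt amounts to a shift of $W$. By continuity it preserves the closure, and $\tilde\mu^i\in\Theta$.

Hoeffding's lemma gives $\log\sum_y\mu^i_{jy}e^{U_{jy}}\le\langle\mu^i_j,U_j\rangle+\|U_j\|_2^2/4$. With the Frobenius norm and inner product,
\[
\Gamma_i:=\log\frac{f_{\tilde\mu^i}(Y^i)}{f_{\mu^i}(Y^i)}\ge\ell\Big(\langle X^i,U\rangle_F-\frac14\|U\|_F^2\Big)=\ell\|\Pi X^i\|_F^2\ge0 .
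\]
Given $\mu^i$, the rows of $X^i$ are independent and centered, with $\E\|X^i_j\|_2^2=(1-\|\mu^i_j\|_2^2)/\ell$. Therefore
\[
\E[\Gamma_i\mid\mu^i]\ge\sum_j\Pi_{jj}\big(1-\|\mu^i_j\|_2^2\big)\ge\tau c\,\big(1-\|\mu^i\|^2\big).
\]

\emph{Step 2: the available capacity.} If $K\ge n$, set $F=n$. Otherwise set $F=K-|\{\mu^1,\dots,\mu^n\}|$. Let $\vartheta^i=\tilde\mu^i$ for $i\le F$ and $\vartheta^i=\mu^i$ for $i>F$. These tasks take at most $K$ distinct values, so Lemma~\ref{lem:em}(b) gives
\begin{equation}\label{eq:drop}
Lh_{m+1}\le Lh_m+\log n-\frac1n\sum_i\E\big[\Gamma_i\one\{i\le F\}\big].
\end{equation}

Suppose that $K<n$, and condition on $\pi^{(m)}$. Pad its weights with zeros to obtain $w_1,\dots,w_K$. Let $F_i=K-1-|\{\mu^{i'}:i'\ne i\}|$. Then $F_i\le F<n$, the variable $F_i$ is independent of $\Gamma_i$, and its law does not depend on $i$. By convexity,
\[
\sum_{i=1}^n\sP(F_i\ge i)\ge\E F_1=\sum_{k=1}^K(1-w_k)^{n-1}-1\ge K(1-1/K)^{n-1}-1=\rho n .
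\]
In both cases, \eqref{eq:drop} and Step 1 yield
\begin{equation}\label{eq:rec}
h_{m+1}\le h_m-\frac{\rho\tau}\ell(1-S_m)+\frac{\log n}L .
\end{equation}

\emph{Step 3: solving the recursion.} The function $\varphi(x)=x\log(es/x)$ is increasing and concave on $[0,1]$. For a distribution $\mu$ on $[s]$, Fano's inequality gives
\[
H(\mu)\le\varphi(1-\|\mu\|_\infty)\le\varphi(1-\|\mu\|_2^2).
\]
By Jensen's inequality, $h_m\le\varphi(1-S_m)$. The assumption on $\eta$ says that $(\log n)/L\le\rho\tau\eta/(2\ell)$, which is at most $\eta$.

If $h_m>\varphi(\eta)$, then $1-S_m>\eta$, and \eqref{eq:rec} gives $h_{m+1}\le h_m-\rho\tau\eta/(2\ell)$. If $h_m\le\varphi(\eta)$, then \eqref{eq:rec} gives $h_{m+1}\le\varphi(\eta)+\eta$. Since $h_1\le\log s$, induction shows that
\[
h_m\le\max\Big\{\varphi(\eta)+\eta,\ \log s-\frac{(m-1)\rho\tau\eta}{2\ell}\Big\}.
\]
The first entry equals $\eta\log(e^2s/\eta)$, and the second is nonpositive for the stated values of $m$.
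\end{proof}

\end{document}
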